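\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\def\scr{\mathcal}
\def\R{\mathbb R}
\def\<{\langle}
\def\>{\rangle}
\def\dist{\operatorname{dist}}
\def\eps{\varepsilon}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Net-Valued Scoring Rules and Domination on Infinite Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\begin{abstract}
I show that every algebra of events carries a strictly proper and strictly truth-directed scoring rule, with nets of reals or hyperreals as values, under which every non-probability is strictly dominated by a real-valued probability. This answers a question left open by Pruss (2022), for both finite and countable additivity. On a $\sigma$-algebra containing the singletons, the undominated credences can be made exactly the finitely additive probabilities. On an uncountable algebra containing a singleton, no such rule is additive, even with infinitesimal weights.
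\end{abstract}

\maketitle

Fix a non-empty set $\Omega$ of worlds, of any cardinality, and an algebra $\scr F$ of subsets of $\Omega$, the events. Write $\scr C$ for the set of credence functions, i.e., arbitrary maps from $\scr F$ to $\R$, and $\scr P$ for the set of finitely additive probabilities. When $\scr F$ is a $\sigma$-algebra, $\scr P_\sigma$ is the set of countably additive ones. A \emph{real rule} $t$ assigns to each $c\in\scr C$ a real function $t(c)$ on $\Omega$ that is a uniform limit of simple functions, so that the expectation $E_p t(c)$ exists for each $p\in\scr P$. Scores measure inaccuracy, so that small values are good. The rule is \emph{proper} if $E_p t(p)\le E_p t(c)$ for all $p\in\scr P$ and $c\in\scr C$.

Let $[x,y]$ denote the closed interval with endpoints $x$ and $y$, in either order. Say that $c$ is \emph{at least as close to the truth} as $c'$ at $\omega$ if $c(A)\in[c'(A),1_A(\omega)]$ for every event $A$. A real rule is \emph{truth-directed} if this implies $t(c)(\omega)\le t(c')(\omega)$. Propriety and truth-directedness are called strict if the inequalities are strict for distinct credence functions.

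If $\scr F$ is uncountable, no real or extended-real rule is strictly truth-directed. For by spoiling the omniscient credences one event at a time, we would get a strictly increasing $\omega_1$-sequence of scores. Already for the Borel sets of the line, then, we need a richer scale. Following Pruss (2022), let a \emph{net-valued rule} be a family $s=(s_\lambda)$ of real rules indexed by a directed set, with expectations taken termwise. It is strictly proper if, for each $p\in\scr P$ and $c\ne p$, we eventually have $E_p s_\lambda(p)<E_p s_\lambda(c)$. Say that $c$ \emph{beats} $c'$ at $\omega$ if eventually $s_\lambda(c)(\omega)<s_\lambda(c')(\omega)$. The rule is strictly truth-directed if $c$ beats $c'$ at $\omega$ whenever $c\ne c'$ and $c$ is at least as close to the truth there. Say that $c$ \emph{uniformly dominates} $c'$ if, from some index on, $s_\lambda(c)<s_\lambda(c')$ at all worlds at once.

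Finally, call $s$ \emph{finitary} if each $s_\lambda$ is an ordinary rule on a finite space. That is, for some finite subalgebra $H$ depending on $\lambda$, the score $s_\lambda(c)$ is $H$-measurable and depends continuously on $c|_H$, and $s_\lambda$ is strictly proper and strictly truth-directed as a rule on $H$.

\begin{thm}\label{th:main}
On every algebra $\scr F$ there is a finitary, strictly proper and strictly truth-directed net-valued rule under which each $c\in\scr C\setminus\scr P$ is uniformly dominated by some $p\in\scr P$.
\end{thm}

The rule is given by an explicit formula, \eqref{eq:rule} below, and the dominating $p$ is a single real-valued probability that serves at all late indices. The difficulty comes from truth-directedness. Without it, we could give every non-probability the score of a fixed probability plus one. With it, a credence function that departs from a probability $q$ only by overrating one event $A$ beats $q$ throughout $A$. So some probability must beat $q$ throughout $A$, however finely the terms of the net divide $A$.

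By strict propriety, no probability is uniformly dominated. But a probability might still be beaten at every world, with the relevant index depending on the world. This happens under \eqref{eq:rule} to every merely finitely additive probability on the power set of $\mathbb N$, since we can raise its value on all the singletons. The next result removes this defect.

\begin{thm}\label{th:exact}
If $\scr F$ is a $\sigma$-algebra containing all singletons, the rule in Theorem~\ref{th:main} can be chosen so that, in addition, each $p\in\scr P$ beats each $c\ne p$ at some world.
\end{thm}

\begin{cor}\label{cor:field}
On any $\sigma$-algebra containing all singletons there is a strictly proper and strictly truth-directed rule, with values in an ultrapower of $\R$, for which these are equivalent:
\begin{enumerate}
\item[(a)] $c$ is a finitely additive probability;
\item[(b)] no other credence function scores at least as well as $c$ at every world;
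\item[(c)] no probability scores strictly better than $c$ at every world.
\end{enumerate}
\end{cor}

Thus the classical equivalence between coherence and freedom from domination can be had in full on every power set and on the Borel sets of every Hausdorff space. There is also a domination theorem for countable additivity.

\begin{thm}\label{th:sigma}
On every $\sigma$-algebra there is a strictly truth-directed net-valued rule, strictly proper with respect to the members of $\scr P_\sigma$, under which each $c\in\scr C\setminus\scr P_\sigma$ is uniformly dominated by some $p\in\scr P_\sigma$.
\end{thm}

These rules are not additive, and in general they cannot be. Call $s$ \emph{additive} if there are functions $f_A:\R\times\{0,1\}\to\R$ and weights $w_{A,\lambda}\ge0$ such that changing the credence in a single event $A$ from $x$ to $y$ always changes $s_\lambda(\cdot)(\omega)$ by
$$
 w_{A,\lambda}\bigl(f_A(y,1_A(\omega))-f_A(x,1_A(\omega))\bigr).
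$$
This covers all nets of weighted sums of fixed single-event scores, and it allows one event's weight to be infinitesimal relative to another's.

\begin{thm}\label{th:additive}
Suppose $\scr F$ is uncountable and contains a singleton, and $s$ is additive and strictly truth-directed. Then there is a $c\in\scr C\setminus\scr P$ such that no $p\in\scr P$ satisfies, for each $\omega$, that eventually $s_\lambda(p)(\omega)\le s_\lambda(c)(\omega)$.
\end{thm}

For finite $\Omega$, domination goes back to de~Finetti (1974) for the Brier score and to Predd, et al.~(2009) for continuous additive strictly proper rules. Joyce (2009) emphasizes truth-directedness. That additivity can be dropped was announced by Pettigrew (2022) and proved by Nielsen (2022) and Pruss (2021), and Pruss (2024) found the exact replacement for continuity. For countably many events there are additive results due to Schervish, Seidenfeld and Kadane (2014) and to Kelley (2023a), who also reports a theorem of Walsh for weighted Brier scores. On arbitrary domains, Nielsen (2023) uses real scores with a weakening of strict propriety, while Kelley (2023b) scores credences only within restricted contexts. Kelley and Neth (2023) argue that on infinite domains natural conditions on accuracy force some probabilities to be dominated.

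The closest work is Pruss (2022). He shows that in a number of natural infinite cases there is no strictly proper extended-real rule, introduces net-valued rules, proves that strictly proper ones always exist, and leaves open what they imply about probabilism. The results above supply an answer. The finite theorem does not carry over to all net-valued rules with continuous terms: by Theorem~\ref{th:additive}, it fails even for the net of Brier scores on finite subalgebras. But on every space it holds for a suitable non-additive rule. These are existence results, and I do not argue that these rules are the correct measures of accuracy. In particular, the rule of Theorem~\ref{th:exact} depends on arbitrary choices and makes no attempt at symmetry. I have not determined whether Theorem~\ref{th:exact} extends to all algebras, or to $\scr P_\sigma$.

\begin{proof}[Proof of Corollary~\ref{cor:field}]
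Take the rule of Theorem~\ref{th:exact} and an ultrafilter on its index set containing all tails. Scores and their expectations determine members of the corresponding ultrapower of $\R$, and eventual strict inequalities become strict inequalities. Theorem~\ref{th:exact} gives (a)$\Rightarrow$(b), the implication (b)$\Rightarrow$(c) is trivial, and uniform domination gives (c)$\Rightarrow$(a).
\end{proof}

The proofs of the first three theorems rest on finding all the probabilities that truth-directedness forces to be no better than a given $c$. A \emph{measure} will be a finite, non-negative, finitely additive function on $\scr F$. Let $K\subseteq\scr P$ be the set of $\{0,1\}$-valued probabilities, i.e., of ultrafilters. Both $K$ and $\scr P$ are compact in the topology of pointwise convergence. A world $\omega$ is identified with its point mass $\delta_\omega\in K$. For $u\in K$, write $u\in A$ when $u(A)=1$, and $f(u)=E_uf$ when $f$ is simple.

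The letters $G$ and $H$ denote finite subalgebras, directed by inclusion. Their atoms are called \emph{cells}, and $G(u)$ is the cell of $G$ containing $u$. Put
$$
 d_H(c,q,u)=\sum_{A\in H}\dist\bigl(c(A),[q(A),u(A)]\bigr),
$$
and let $\Gamma(c)$ be the compact set of pairs $(u,q)\in K\times\scr P$ with $d_H(c,q,u)=0$ for all $H$. These are the pairs for which $c$ is at least as close to the truth as $q$ at $u$. Directly from the definition,
\begin{equation}\label{eq:basic}
 q(A)\le c(A)\le r(A)\quad\text{if }(u,q),(v,r)\in\Gamma(c),\ u\in A,\ v\notin A.
\end{equation}

A \emph{prerule} is a map $t$ from $\scr P$ to simple functions such that, for some $G$, each $t(q)$ is $G$-measurable and depends continuously on $q|_G$. For $k>0$, define its \emph{envelope} by a one-sided version of the extension formula of McShane (1934):
$$
 t^{H,k}(c)(\omega)=\min_{q\in\scr P}\bigl(t(q)(\omega)+k\,d_H(c,q,\omega)\bigr).
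$$
This is a truth-directed real rule, continuous in $c|_H$ and non-decreasing in $H$ and $k$, and $t^{H,k}(p)\le t(p)$ for $p\in\scr P$. Call $t$ \emph{extendable} if for some $(H,k)$, and hence for all larger ones, $E_pt(p)\le E_pt^{H,k}(c)$ for all $p\in\scr P$ and $c\in\scr C$.

\begin{lem}\label{lem:env}
\textup{(a)} Sums and positive multiples of extendable prerules are extendable. If $t$ is extendable, then for all large $(H,k)$ the rule $t^{H,k}$ is proper and agrees with $t$ on $\scr P$.

\textup{(b)} If $A\in\scr F$, $f$ is simple and $w\ge0$ is continuous on $[0,1]$, the following prerule is extendable:
$$
 t(q)(\omega)=f(\omega)+\int_{1_A(\omega)}^{q(A)}(y-1_A(\omega))\,w(y)\,dy.
$$

\textup{(c)} Let $t$ be a prerule, $f$ a simple function and $D$ an event. If $t(q)(u)>f(u)$ for all $(u,q)\in\Gamma(c)$ with $u\in D$, then $t^{H,k}(c)>f$ on $D$ for all large $(H,k)$.
\end{lem}

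For $G$ with $N$ cells and $0<\eta\le1$, define a smoothed logarithmic prerule and a quadratic one, summing over the cells $C$ of $G$:
\begin{align*}
 \ell_{G,\eta}(q)(u)&=-\log\bigl(q(G(u))+\eta\bigr)-\eta\sum_C\log\bigl(q(C)+\eta\bigr),\\
 b_G(q)(u)&=\tfrac12\sum_C\bigl(q(C)-u(C)\bigr)^2.
\end{align*}
Both $\ell_{G,\eta}$ and $\ell_{G,\eta}-\frac12b_G$ are extendable. To see this, sum Lemma~\ref{lem:env}(b) over the cells, with $w(y)=1/(y+\eta)$ and $w(y)=1/(y+\eta)-\frac12$ respectively. Note also that for $p,q\in\scr P$,
\begin{equation}\label{eq:log}
 \left|\ell_{G,\eta}(q)(u)-\ell_{G,\eta}(p)(u)-\log\frac{p(G(u))+\eta}{q(G(u))+\eta}\right|\le\theta(\eta),
\end{equation}
where $\theta(\eta)=N\eta\log(1+1/\eta)\to0$ as $\eta\to0$ with $G$ fixed.

Say that a pair of measures $\mu\le\nu$ \emph{controls} a set $\Delta\subseteq K\times\scr P$ if, for all large $G$, every $(u,q)\in\Delta$ satisfies
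$$
 q(G(u))\le\mu(G(u)),\quad\text{with equality only if $q\le\nu$ on $G$.}
$$
If $c\notin\scr P$, then $c$ already fails to be a probability on some finite subalgebra. Given such a subalgebra, with cells $U_1,\dots,U_n$, put
$$
 m_i=\max\{q(U_i):(u,q)\in\Gamma(c),\ u\in U_i\},
$$
where the maximum of the empty set is $0$.

\begin{lem}\label{lem:deficit}
If $c\notin\scr P$, then $m_1+\dots+m_n<1$.
\end{lem}

\begin{lem}\label{lem:glue}
Let $c\notin\scr P$, let $\Delta\subseteq\Gamma(c)$ be closed, and let $0<\eps\le1$. Let $S$ be the set of $i$ such that some $(u,q)\in\Delta$ has $u\in U_i$. Then there are $(u_i,q_i)\in\Delta$ with $u_i\in U_i$, for $i\in S$, such that $\Delta$ is controlled by
$$
 \mu=\sum_{i\in S}\bigl(q_i(\cdot\cap U_i)+\eps u_i\bigr)\quad\text{and}\quad\nu=\sum_{i\in S}(q_i+u_i).
$$
\end{lem}

\begin{lem}\label{lem:log}
Suppose $\mu\le\nu$ control $\Delta$ and $\mu(\Omega)<1$. Then there is a $p\in\scr P$, countably additive if $\mu$ and $\nu$ are, such that for every large $G$ and all $\eta$ small enough depending on $G$,
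$$
 \ell_{G,\eta}(p)(u)<\ell_{G,\eta}(q)(u)\quad\text{for all }(u,q)\in\Delta.
$$
\end{lem}

The last lemma is needed only for Theorem~\ref{th:exact}. Identify $q|_G$ with a point of the simplex in $\R^N$, whose vertices are the unit vectors $e_C$. For smooth $\phi:\R^N\to\R$, use the tangent construction of Savage (1971) to define
$$
 t_\phi(q)(u)=\phi(q)+\<\nabla\phi(q),e_{G(u)}-q\>.
$$

\begin{lem}\label{lem:bump}
For any smooth $\phi$, the prerule $b_G+\eps t_\phi$ is extendable for all small $\eps>0$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
The first claim of (a) follows from $(t+t')^{H,k+k'}\ge t^{H,k}+(t')^{H,k'}$ and $(at)^{H,ak}=a\,t^{H,k}$. For the second, take $(H,k)$ so large that $H$ contains the algebra of $t$ and the inequality defining extendability holds. Then $t^{H,k}(p)\le t(p)$ and $E_pt^{H,k}(p)\ge E_pt(p)$. Hence $t^{H,k}(p)=t(p)$ when $p$ is positive on every cell of $H$, and so for all $p$ by continuity. Propriety follows.

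For (b), we may take $f=0$. Put $h(x,v)=\int_v^x(y-v)w(y)\,dy$ for $x\in[0,1]$ and $v\in\{0,1\}$, and take $k>\max w$. Then $h$ is $k$-Lipschitz in $x$ and does not increase as $x$ approaches $v$. Let $\bar x$ and $y$ be the points of $[0,1]$ and $[q(A),v]$, respectively, nearest to $c(A)$. Then
$$
 h(q(A),v)+k|c(A)-y|\ge h(y,v)+k|\bar x-y|\ge h(\bar x,v).
$$
Thus $t^{H,k}(c)\ge h(\bar x,1_A)$ if $A\in H$. Finally, $E_ph(x,1_A)$ has derivative $(x-p(A))w(x)$, and so is least at $x=p(A)$.

For (c), consider the sets of pairs $(u,q)$ with $t(q)(u)+k\,d_H(c,q,u)>f(u)$. They are open, increase with $(H,k)$, and cover the compact set of pairs with $u\in D$. So one of them contains that set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deficit}]
Let $S$ be the set of $i$ for which the maximum defining $m_i$ is over a non-empty set, and let $(u_i,q_i)$ attain it. By \eqref{eq:basic}, $q_j(U_i)\ge m_i$ for all $i,j\in S$. Suppose $\sum_im_i\ge1$. Then $S\ne\varnothing$, and each $q_j$ gives each $U_i$ probability exactly $m_i$. So the $q_j$ have a common restriction $q$ to the subalgebra.

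Let $A$ be a union of cells. If $A$ contains some but not all of the $u_j$, then $c(A)=q(A)$ by \eqref{eq:basic}. Otherwise $q(A)=u_j(A)$ for $j\in S$, and again $c(A)=q(A)$, because $c(A)\in[q(A),u_j(A)]$. So $c$ is a probability on the subalgebra, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
For $i\in S$, choose any $u_i\in U_i$ that is the first coordinate of a member of $\Delta$. For events $B\ni u_i$, let
$$
 a(B)=\max\{q(B):(u,q)\in\Delta,\ u\in B\},
$$
and let $a=\inf_Ba(B)$. The sets $\{(u,q)\in\Delta:u\in B,\ q(B)\ge a\}$ are non-empty and compact, and they shrink with $B$. A point common to all of them has the form $(u_i,q_i)$, with $q_i(B)\ge a$ for every $B\ni u_i$. Choose $B_i\ni u_i$ with $a(B_i)<a+\eps$.

Let $G$ contain all the $U_i$ and $B_i$, let $(u,q)\in\Delta$, and suppose $C=G(u)\subseteq U_i$. If $u_i\in C$, then $C\subseteq B_i$, so
$$
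 q(C)\le a(B_i)<a+\eps\le q_i(C)+\eps=\mu(C).
$$
If $u_i\notin C$, then $q(C)\le q_i(C)=\mu(C)$ by \eqref{eq:basic}. Suppose equality holds. For any other cell $C'$ not containing $u_i$, applying \eqref{eq:basic} to $C\cup C'$ gives $q(C')\le q_i(C')$. The cell containing $u_i$ has $\nu$-measure at least one. So $q\le\nu$ on $G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
If $\nu$ vanishes on some non-empty event, fix such an event $Z$ and a world $z\in Z$, and let $\nu'=\nu+\delta_z$. Otherwise let $\nu'=\nu$. Choose $\gamma>0$ so that $p=\mu+\gamma\nu'$ is a probability. Let $G$ be large enough for the control condition, and let it contain $Z$ if $Z$ was defined. Fix a cell $C$, and consider the pairs $(u,q)\in\Delta$ with $u\in C$.

If $\nu(C)>0$, then $p(C)>\mu(C)\ge q(C)$. By \eqref{eq:log}, the desired inequality holds for all small $\eta$, uniformly in $q$.

If $\nu(C)=0$, then $Z$ is defined and $q(C)=\mu(C)=0$, so that $q\le\nu$ on $G$. Hence $p\ge\gamma q$ on $G$, while $q(G(z))=0$ and $p(G(z))\ge\gamma$. Therefore
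\begin{align*}
 \ell_{G,\eta}(q)(u)-\ell_{G,\eta}(p)(u)&\ge\eta\sum_{C'}\log\frac{p(C')+\eta}{q(C')+\eta}\\
 &\ge\eta\bigl(\log(\gamma/\eta)+N\log\min(\gamma,1)\bigr),
\end{align*}
which is positive for small $\eta$. There are only finitely many cells, so we are done.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
Let $t=b_G+\eps t_\phi$, and fix $p$ and $c$. Write $p_C=p(C)$. For each cell $C$, let $q_C$ attain the minimum defining $t^{G,3}(c)$ on $C$, and let $d_C$ be the corresponding value of $d_G$.

Take distinct cells $C,C'$, and put $\xi=q_C-q_{C'}$ and $d=d_C+d_{C'}$. If $A\in G$ includes $C$ and is disjoint from $C'$, then $q_C(A)-c(A)\le d_C$ and $c(A)-q_{C'}(A)\le d_{C'}$, so $\xi(A)\le d$. In particular, $d-\xi(C)\ge0$ and, taking $A=\Omega\setminus C'$, $d+\xi(C')\ge0$. Comparing an arbitrary $B\in G$ with $(B\cup C)\setminus C'$, we get
$$
 \xi(B)\le d+(d-\xi(C))+(d+\xi(C')).
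$$
The Euclidean norm $|\xi|$ is at most $\|\xi\|_1=2\max_B\xi(B)$. Hence
\begin{equation}\label{eq:spread}
 |q_C-q_{C'}|\le6(d_C+d_{C'})+2\bigl(\xi(C')-\xi(C)\bigr),
\end{equation}
and this is trivially true for $C=C'$ as well. Define
\begin{align*}
 S_0&=\sum_Cp_Cd_C,& S_1&=\sum_{C,C'}p_Cp_{C'}|q_C-q_{C'}|,\\
 S_2&=\sum_Cp_C|q_C-p|^2,& Y&=\sum_Cp_C\<q_C,p-e_C\>.
\end{align*}
Averaging \eqref{eq:spread} gives $S_1\le12S_0+4Y$. Since $\sum_Cp_C(p-e_C)=0$, expanding squares gives
$$
 \sum_Cp_C\,b_G(q_C)(C)-E_pb_G(p)=\tfrac12S_2+Y\ge\tfrac12S_2+\tfrac14S_1-3S_0.
$$

Next, $t_\phi$ is Lipschitz on the simplex, and $E_pt_\phi(p)=\phi(p)$. Using this and then Taylor's theorem, we have, for a constant $L$ depending only on $\phi$ and $G$,
\begin{align*}
 \sum_Cp_C\,t_\phi(q_C)(C)&\ge\sum_{C,C'}p_Cp_{C'}\,t_\phi(q_{C'})(C)-LS_1\\
 &=\sum_{C'}p_{C'}\bigl(\phi(q_{C'})+\<\nabla\phi(q_{C'}),p-q_{C'}\>\bigr)-LS_1\\
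 &\ge E_pt_\phi(p)-LS_2-LS_1.
\end{align*}
Altogether, $E_pt^{G,3}(c)-E_pt(p)\ge\frac12S_2+\frac14S_1-\eps L(S_1+S_2)$. This is non-negative when $\eps L\le\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let
$$
 B_H(c)(\omega)=\frac1{|H|}\sum_{A\in H}\bigl(c(A)-1_A(\omega)\bigr)^2.
$$
This Brier score is strictly proper and strictly truth-directed on $H$, and it is at most one on probabilities. Consider the quadruples $(G,\eta,H,k)$ such that $G\subseteq H$ and $\ell_{G,\eta}^{H,k}$ is proper. For these, put
\begin{equation}\label{eq:rule}
 s_{G,\eta,H,k}=\ell_{G,\eta}^{H,k}+\frac1kB_H.
\end{equation}

We order the quadruples as in an iterated limit. Call a set $J$ of them \emph{big} if for all large $G$, for all small $\eta$ (depending on $G$), for all large $(H,k)$ (depending on both), we have $(G,\eta,H,k)\in J$. By Lemma~\ref{lem:env}(a), the big sets form a proper filter. Index the net by the pairs $(J,j)$ with $J$ big and $j\in J$, directed by reverse inclusion of $J$, and let the term at $(J,j)$ be $s_j$. Then ``eventually'' means ``on a big set''. The rule is finitary. It is strictly proper and strictly truth-directed, because any two distinct credence functions eventually differ on $H$.

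Fix $c\notin\scr P$. Apply Lemma~\ref{lem:glue} to $\Delta=\Gamma(c)$, with $\eps$ so small that $\sum_im_i+n\eps<1$, as Lemma~\ref{lem:deficit} allows. Then $\mu(\Omega)<1$. Let $p$ be given by Lemma~\ref{lem:log}. For large $G$ and small $\eta$, Lemma~\ref{lem:env}(c) yields $(H_0,k_0)$ such that the simple function $\ell_{G,\eta}^{H_0,k_0}(c)-\ell_{G,\eta}(p)$ has a positive minimum $\gamma$. For all larger $(H,k)$ with $1/k<\gamma$, we have
$$
 s_{G,\eta,H,k}(p)\le\ell_{G,\eta}(p)+1/k<\ell_{G,\eta}^{H,k}(c)\le s_{G,\eta,H,k}(c)
$$
at every world. So $p$ uniformly dominates $c$.
\end{proof}

For the next two theorems we assemble the net differently. A \emph{requirement} is a triple $(p,c,D)$ with $p\in\scr P$, $c\in\scr C$ and $D\subseteq\Omega$. A real rule $t$ \emph{meets} it if $\inf_D(t(c)-t(p))>0$. Suppose we have a family of requirements such that each finite subfamily $F$ is met by one proper truth-directed real rule $t_F$. Choose $\eps_F>0$ below the finitely many infima, and let
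\begin{equation}\label{eq:assemble}
 s_{F,H}=t_F+\eps_FB_H,
\end{equation}
with the pairs $(F,H)$ directed by inclusion. This net-valued rule is strictly proper and strictly truth-directed, and it eventually meets each requirement. The same works with propriety restricted to $\scr P_\sigma$. If each $t_F$ is an envelope, we get a finitary rule by enlarging the algebra in $B_H$ to include the events on which $t_F$ depends.

\begin{proof}[Proof of Theorem~\ref{th:exact}]
For finite $\Omega$, the Brier score will do (de~Finetti 1974). So let $\Omega$ be infinite, and write $q\{x\}$ for $q(\{x\})$. For each $c\notin\scr P$ we will choose a probability $R(c)$, and for each ordered pair of distinct probabilities $p,p'$ we will choose a world $W(p,p')$. We will then show that any finitely many of the requirements
$$
 (R(c),c,\Omega)\quad\text{and}\quad(p,p',\{W(p,p')\})
$$
are met by a proper envelope. Given this, \eqref{eq:assemble} is the desired rule. Indeed, if $p\in\scr P$ and $c\notin\scr P$, then either $R(c)=p$ or $p$ beats $R(c)$ somewhere, and in both cases $p$ beats $c$ somewhere.

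\smallskip\emph{Step 1: ordering the probabilities.}
Partition $\Omega$ into countably infinite sets indexed by the members of $\Omega$. All subsets of these sets are events, and each of them carries uncountably many non-principal ultrafilters. So there are distinct $y_{z,\alpha}\in K$, for $z\in\Omega$ and $\alpha<\omega_1$, that vanish on all singletons.

For a measure $\mu$ and $y\in K$, put $\mu\<y\>=\inf_{A\ni y}\mu(A)$. This is additive in $\mu$. For fixed $\mu$ it is positive for only countably many $y$, since finitely many distinct ultrafilters lie in pairwise disjoint events. Thus each $q\in\scr P$ has a rank
$$
 \rho(q)=\sup\{\alpha+1:q\<y_{z,\alpha}\>>0\text{ for some }z\}<\omega_1.
$$
If $\rho(q)=\alpha+1$, choose a world $z(q)$ with $q\<y_{z(q),\alpha}\>>0$. Otherwise choose $z(q)$ arbitrarily. Fix a linear order $\prec$ on $\scr P$ in which probabilities of lower rank come earlier.

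\smallskip\emph{Step 2: the choice of $R(c)$.}
Fix $c\notin\scr P$. For $x\in\Omega$, let $a_x=\max\{q\{x\}:(x,q)\in\Gamma(c)\}$, or $0$ if there is no such $q$. By \eqref{eq:basic},
\begin{equation}\label{eq:between}
 a_x\in[q\{x\},u\{x\}]\quad\text{for all $(u,q)\in\Gamma(c)$ and $x\in\Omega$.}
\end{equation}
If $x\in U_i$ has $a_x>0$, then a $q$ attaining $a_x$ has $q\{x'\}\ge a_{x'}$ for all $x'$. Hence $\sum_{x\in U_i}a_x\le m_i$, and $\sum_xa_x<1$ by Lemma~\ref{lem:deficit}. Let
$$
 \Delta_c=\{(u,q)\in\Gamma(c):q\{x\}=a_x\text{ for all }x\in\Omega\},
$$
a closed set. I claim that, after a possible change in one $a_x$ preserving \eqref{eq:between}, there are measures $\mu_c\le\nu_c$ controlling $\Delta_c$, with $\mu_c(\Omega)<1$ and $\mu_c\{x\}=a_x$ for all $x$.

Suppose first that for some $x$ we have $q\{x\}>a_x$ for all $(u,q)\in\Gamma(c)$ with $u\ne x$. These pairs form a compact set, so we can increase $a_x$ slightly while keeping these strict inequalities and keeping the sum below one. Then \eqref{eq:between} still holds and $\Delta_c$ becomes empty. Take $\mu_c=\nu_c=\sum_xa_x\delta_x$.

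Otherwise, for each $x$ there is a pair $(v_x,r_x)\in\Gamma(c)$ with $v_x\ne x$ and $r_x\{x\}=a_x$. If $(x,q)\in\Delta_c$ and $v_x\notin A$, then \eqref{eq:basic} applied to $A\cup\{x\}$ gives $q(A)\le r_x(A)$. So
\begin{equation}\label{eq:tie}
 q\le r_x+v_x\quad\text{whenever }(x,q)\in\Delta_c.
\end{equation}
Apply Lemma~\ref{lem:glue} to $\Delta_c$, with $\sum_im_i+n\eps<1$, to get $\mu$ and $\nu$. Let $X_0$ be the finite set of those $u_i$ that are worlds, and put
$$
 \mu_c=\mu-\eps\sum_{x\in X_0}\delta_x+\sum_{i\notin S}\sum_{x\in U_i}a_x\delta_x,\qquad
 \nu_c=\nu+\mu_c+\sum_{x\in X_0}(r_x+v_x).
$$
Each $q_i$ has the values $a_x$ on singletons, so $\mu_c$ does too, and $\mu_c(U_i)\le m_i+\eps$. Now let $G$ be large, containing in particular the singletons of $X_0$, and let $(u,q)\in\Delta_c$. If $u\in X_0$, the control condition follows from \eqref{eq:tie}. If not, then $\mu_c(G(u))=\mu(G(u))$, and it follows from Lemma~\ref{lem:glue}. This proves the claim.

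Next, there is a world $z$ that is not the first coordinate of any member of $\Delta_c$. For suppose we had $(x,q^x)\in\Delta_c$ for every $x\in\Omega$. For $x\ne x'$ and any event $A$, apply \eqref{eq:basic} to $(A\cup\{x\})\setminus\{x'\}$. As $q^x$ and $q^{x'}$ agree on singletons, we get $q^x(A)\le q^{x'}(A)$. So all the $q^x$ equal one probability $q$. Then $c(A)\in[q(A),1_A(x)]$ for all $A$ and $x$, which forces $c=q$, a contradiction.

Choose $\alpha<\omega_1$ such that $\nu_c\<y_{x,\beta}\>=0$ for all $x\in\Omega$ and $\beta\ge\alpha$, and let
$$
 R(c)=\mu_c+(1-\mu_c(\Omega))\,y_{z,\alpha}.
$$
Then $R(c)\{x\}=a_x$ for all $x$, $\rho(R(c))=\alpha+1$, and $z(R(c))=z$. Any $r\succeq R(c)$ has rank at least $\alpha+1$, and so $r\<y\>>0=\nu_c\<y\>$ for some $y$. Thus
\begin{equation}\label{eq:fresh}
 \text{if $r\succeq R(c)$, then $r(B)>\nu_c(B)$ for some event $B$.}
\end{equation}

\smallskip\emph{Step 3: the choice of $W(p,p')$.}
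Call two probabilities \emph{alike} if they agree on all singletons. For distinct alike $p,p'$, let $W(p,p')=z(p')$ if $p\prec p'$, and let it be any world other than $z(p)$ if $p'\prec p$.

For $X\subseteq\Omega$, put $Q_X(q)(u)=\sum_{x\in X}(q\{x\}-u\{x\})^2$. Suppose $p$ and $p'$ are not alike. Let
$$
 \kappa=\sum_x(p'\{x\}^2-p\{x\}^2)\quad\text{and}\quad e(x)=\kappa-2(p'\{x\}-p\{x\}),
$$
so that $e(x)=Q_\Omega(p')(x)-Q_\Omega(p)(x)$. Then
$$
 \sum_xp\{x\}e(x)+\Bigl(1-\sum_xp\{x\}\Bigr)\kappa=\sum_x(p'\{x\}-p\{x\})^2>0.
$$
So either some $e(x)$ is positive or $\kappa>0$. In the second case, $e(x)>0$ for all but finitely many $x$. As $\Omega$ is infinite, we can in both cases choose $W(p,p')$ with $e(W(p,p'))>0$.

\smallskip\emph{Step 4: meeting finitely many requirements.}
Fix finitely many requirements. Let $r_1\prec\dots\prec r_m$ be the probabilities occurring in them, and let $c$ range over the non-probabilities occurring in them. Choose $G$ large enough for the control conditions of all the $\Delta_c$. Make it also distinguish the $r_j$, contain the singletons of the worlds $z(r_j)$ and of the relevant $W(p,p')$, and contain an event as in \eqref{eq:fresh} for each pair with $r_j\succeq R(c)$.

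In the simplex of probabilities on $G$, the point $r_j$ lies outside the closed set consisting of the other $r_i$ together with the sets $\{q:q\le\nu_c\text{ on }G\}$ for $R(c)\preceq r_j$. Choose a smooth $\phi_j$ that vanishes near this closed set and equals $2q\{z(r_j)\}-1$ near $r_j$. For a large constant $L>1$, let $\tau=\sum_jL^jt_{\phi_j}$. Then
$$
 \tau(r_j)(u)=\begin{cases}L^j&\text{if }u=z(r_j),\\-L^j&\text{otherwise.}\end{cases}
$$
It follows that $\tau(p)<\tau(p')$ at $W(p,p')$ for each of our alike pairs. Moreover, if $R(c)=r_j$ and $q\le\nu_c$ on $G$, then only the terms with index below $j$ contribute to $\tau(q)$. We take $L$ so large that in all such cases $\tau(q)>-L^j$ everywhere.

On the compact set $\Delta_c$, consider the continuous functions
$$
 g(u,q)=\tfrac12\bigl(R(c)(G(u))-q(G(u))\bigr),\qquad h(u,q)=\tau(q)(u)-\tau(R(c))(u).
$$
By the control condition, $g\ge0$, and $g=0$ implies $q\le\nu_c$ on $G$. Since $u\ne z(R(c))$ throughout $\Delta_c$, we have $h>0$ wherever $g=0$. By compactness, for all small $\eps>0$ the function $g+\eps h$ is bounded below on $\Delta_c$ by a positive constant. Fix such an $\eps$ for all our $c$, small enough that $b_G+2\eps\tau$ is extendable by Lemma~\ref{lem:bump}. Then
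$$
 t_0=\ell_{G,\eta}+\eps\tau=(\ell_{G,\eta}-\tfrac12b_G)+\tfrac12(b_G+2\eps\tau)
$$
is extendable for every $\eta\in(0,1]$. The derivative of $\log(y+\eta)$ is at least $\frac12$ on $[0,1]$, so \eqref{eq:log} gives
$$
 t_0(q)(u)-t_0(R(c))(u)\ge g(u,q)+\eps h(u,q)-\theta(\eta)\quad\text{on }\Delta_c.
$$
At $W(p,p')$, the $\ell_{G,\eta}$-scores of an alike pair differ by at most $\theta(\eta)$, since the singleton of that world is a cell. So we can fix $\eta$ so small that $t_0(R(c))(u)<t_0(q)(u)$ on each $\Delta_c$, and $t_0(p)<t_0(p')$ at $W(p,p')$ for each of our alike pairs.

Finally, let $t=t_0+MQ_X$, with $X\subseteq\Omega$ finite and $M>0$. This is extendable by Lemma~\ref{lem:env}. The new term does not affect comparisons between alike probabilities. For each of our pairs that is not alike, Step~3 gives $t(p)<t(p')$ at $W(p,p')$ for all large $X$ and $M$. By \eqref{eq:between}, each summand of $Q_X(q)(u)-Q_X(R(c))(u)$ is non-negative on $\Gamma(c)$, and the summand for $x$ is positive when $q\{x\}\ne a_x$. Hence the relatively open sets
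$$
 \{(u,q)\in\Gamma(c):t(R(c))(u)<t(q)(u)\}
$$
increase with $X$ and $M$. They cover $\Delta_c$ by the choice of $t_0$, and they cover the rest of $\Gamma(c)$ by the positivity just noted. By compactness, they equal $\Gamma(c)$ for all large $X$ and $M$. Fix $X$ and $M$ large enough for all these purposes. By Lemma~\ref{lem:env}(a) and (c), for large $(H,k)$ the envelope $t^{H,k}$ is proper and meets all our requirements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sigma}]
Call a truth-directed real rule a \emph{penalty} if it takes values in $[0,1]$ and vanishes on $\scr P_\sigma$. I claim that for each $c\notin\scr P_\sigma$ there are an event $D$, a penalty $\pi$ with $\inf_D\pi(c)>0$, and countably additive measures $\mu\le\nu$ with $\mu(\Omega)<1$ that control $\{(u,q)\in\Gamma(c):u\notin D\}$.

The claim suffices. Let $R(c)\in\scr P_\sigma$ be given by Lemma~\ref{lem:log}. For any finitely many $c$, Lemmas~\ref{lem:env} and~\ref{lem:log} provide one proper envelope $\ell_{G,\eta}^{H,k}$ meeting all the requirements $(R(c),c,\Omega\setminus D)$. Add large multiples of the corresponding penalties. The result is truth-directed, is proper with respect to $\scr P_\sigma$, and meets all the requirements $(R(c),c,\Omega)$. Now use \eqref{eq:assemble}.

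To prove the claim, suppose first that there are events $A_k$ with $1_{A_k}\to0$ pointwise but $c(A_k)\not\to0$. Take $D=\Omega$, $\mu=\nu=0$, and
$$
 \pi(c')(\omega)=\limsup_k\min(1,|c'(A_k)|).
$$
This is truth-directed because at each world all but finitely many $A_k$ are false, and it vanishes on $\scr P_\sigma$ by dominated convergence.

So we may assume that
\begin{equation}\label{eq:cont}
 c(A_k)\to0\quad\text{whenever $1_{A_k}\to0$ pointwise.}
\end{equation}
A probability satisfying \eqref{eq:cont} is countably additive, so $c\notin\scr P$. Let $T_i$ be the set of $u\in U_i$ that are first coordinates of members of $\Gamma(c)$. Refining the partition if need be, we may assume that each $T_i$ is infinite or has at most one member. Choose $\eps>0$ with $\sum_im_i+n\eps<1$. There are three kinds of cell.

\smallskip\emph{$T_i$ is empty, or its only member is not countably additive.}
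Then $U_i$ is a countable disjoint union of events containing no member of $T_i$. Let $D$ be the union of all cells of this kind, and enumerate their pieces as $C_j$. Apply Lemma~\ref{lem:env}(c) to the zero prerule, with $f=1$ and the event $C_j$. Its hypothesis is vacuous, so $0^{H_j,k_j}(c)>1$ on $C_j$ for some $(H_j,k_j)$. Let $\pi(c')=\min(1,0^{H_j,k_j}(c'))$ on $C_j$, and $\pi(c')=0$ off $D$. This is a penalty, and $\pi(c)=1$ on $D$.

\smallskip\emph{$T_i=\{u\}$ with $u$ countably additive.}
Put $\mu_i=(m_i+\eps)u$ and $\nu_i=u$. For $(u,q)\in\Gamma(c)$ and $G\ni U_i$, we have $q(G(u))\le m_i<\mu_i(G(u))$.

\smallskip\emph{$T_i$ is infinite.}
By repeatedly splitting $U_i$, we can find disjoint events $B_k\subseteq U_i$ and pairs $(v_k,r_k)\in\Gamma(c)$ with $v_k\in B_k$. For $j=0,1,2$, let $(v^j,r^j)\in\Gamma(c)$ be a cluster point of the subsequence with $k\equiv j\pmod3$. Then $v^j$ lies in each of the events
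$$
 V^j_l=\bigcup\{B_k:k\ge l,\ k\equiv j\ (\mathrm{mod}\ 3)\}.
$$

Each $r^j$ is countably additive. Otherwise there would be $A_l\downarrow\varnothing$ and $\gamma>0$ with $r^j(A_l)>\gamma$ for all $l$. Choosing $k_l\to\infty$ with $r_{k_l}(A_l)>\gamma$, we would get
$$
 c(A_l\cup B_{k_l})\ge r_{k_l}(A_l\cup B_{k_l})>\gamma,
$$
contrary to \eqref{eq:cont}. Now for $j\ne j'$ and any event $A$, apply \eqref{eq:basic} to $(A\cup V^j_l)\setminus V^{j'}_l$ and let $l\to\infty$. This gives $r^j(A)\le r^{j'}(A)$, so the three $r^j$ are one probability $r$.

Put $\mu_i=r(\cdot\cap U_i)$ and $\nu_i=r$, and note that $\mu_i(\Omega)\le m_i$. Suppose $G$ contains $U_i$ and places the $v^j$ in three different cells, and let $(u,q)\in\Gamma(c)$ with $u\in U_i$. For any cell $C'$, the event $G(u)\cup C'$ omits some $v^j$, so
$$
 q(G(u)\cup C')\le r(G(u)\cup C').
$$
Taking $C'=G(u)$ gives $q(G(u))\le\mu_i(G(u))$. If equality holds, the other choices of $C'$ give $q\le r$ on $G$.

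\smallskip
The sums $\mu=\sum_i\mu_i$ and $\nu=\sum_i\nu_i$, over the cells of the last two kinds, are therefore as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:additive}]
Suppose the conclusion fails. Let $\{a\}\in\scr F$ and $D=\Omega\setminus\{a\}$. For each non-empty event $B\subseteq D$, put $g_B(x)=f_B(x,0)-f_B(0,0)$. By strict truth-directedness at $a$, we have $g_B(x)>0$ for $x>0$, and eventually $w_{B,\lambda}>0$.

Let $c_B$ agree with $\delta_a$ except that $c_B(B)=1$. This is not a probability, so some $p_B\in\scr P$ is, at each world, eventually at least as good. Since $c_B$ beats $\delta_a$ at the worlds in $B$, we have $p_B\ne\delta_a$, and so $p_B(D)>0$.

Let $A_1,\dots,A_n$ be distinct non-empty events included in $D$. The credence function that agrees with $p_B$ on these and with $\delta_a$ elsewhere is at least as close to the truth at $a$ as $p_B$ is. Hence, eventually,
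\begin{equation}\label{eq:weights}
 \sum_jw_{A_j,\lambda}\,g_{A_j}(p_B(A_j))\le s_\lambda(p_B)(a)-s_\lambda(\delta_a)(a)\le w_{B,\lambda}\,g_B(1).
\end{equation}
Taking $n=1$ and $A_1=D$, we see that for each $B$ there is a real $\eps_B>0$ such that eventually $w_{B,\lambda}\ge\eps_Bw_{D,\lambda}$. Substitute these bounds into \eqref{eq:weights} with $B=D$, and divide by $w_{D,\lambda}$. This gives
$$
 \sum_j\eps_{A_j}\,g_{A_j}(p_D(A_j))\le g_D(1)
$$
for every finite list of distinct non-empty events $A_j\subseteq D$. So only countably many events $A\subseteq D$ have $p_D(A)>0$. But for every event $A\subseteq D$, at least one of $A$ and $D\setminus A$ has positive $p_D$-probability. Thus $\scr F$ is countable, a contradiction.
\end{proof}

\end{document}
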